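# A One-Identity Proof of the Mistake Bound for Second-order Online Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—An online active learner predicts every label in a stream but observes only the labels it requests. Hao, Lu, Zhao, Zhang, Hoi and Miao bounded the expected number of mistakes of their Second-order Online Active Learning algorithm (SOAL). Their proof uses a variational lemma, a summation by parts over changing norms, and separate expectation estimates for two query regimes. This paper obtains the bound from a single identity, found by expanding one square. The left side of the identity is an importance weight whose expectation is known exactly, and its right side gives the bound term by term. All constants are preserved, and neither the data nor the parameters are restricted. Three small examples show how the printed statement must be read.

**Index Terms**—Online Learning, Active Learning, Selective Sampling, Mistake Bounds.

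## 1 Introduction

In online binary classification, instances arrive one at a time and must be classified before their labels are known. When labels are expensive, the learner must also decide which ones to request. The analysis then has to count the mistakes of all rounds, although the model improves only on queried rounds.

The SOAL algorithm of Hao et al. [1], [2] combines a second-order update with a randomized query rule based on a variance-corrected margin. Its main guarantee, Theorem 1 of [1], compares the expected number of mistakes with the hinge loss of an arbitrary linear classifier.

The only proof known to us is theirs, and it has three stages. First, a lemma treats the update as a minimization problem and combines an optimality inequality, a three-point identity and a lower bound on the linear term. Second, distances measured in changing norms are summed by parts and bounded by a trace inequality. Third, the expectation is bounded from below separately in each query regime.

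We show that these stages can be replaced by one calculation. We expand the squared distance to the comparator and add the scaled reciprocal of the query probability to both sides *before making any estimate*. The margin, the variance correction and the query rule then merge into the scalar

$$y_tp_t+\max\{|p_t|,\,q_t/2\},$$

where $y_tp_t$ is the signed margin and $q_t/2$ is the correction. The two branches of this maximum give the two regime-dependent terms of the theorem.

Our contributions are the following:

- We give a self-contained proof of the SOAL mistake bound from one identity, Eq. (7). It needs no optimization argument, no summation by parts and no case distinction in the probabilistic step.
- The same proof yields a slightly sharper bound, with no explicit dependence on the dimension.
- We correct two slips in the printed statement, and we show that the bound does not extend to the diagonal variant of SOAL.

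## 2 Related Work

The proof draws on two lines of research: second-order online learning and online active learning.

### 2.1 Online Learning

Rank-one updates of a correlation matrix underlie the second-order Perceptron [4] and AROW [5], and SOAL uses the covariance update of the latter. Orabona, Crammer and Cesa-Bianchi [8] analyze both algorithms by mirror descent with time-varying regularizers.

Our potential is the weighted squared distance already used in [1]. Expanding it directly in the updated norm, so that the change of norm appears as a single square, is the device of Hazan, Agarwal and Kale [6] for the Online Newton Step. Bounds of the form "largest squared distance times a trace" are familiar from AdaGrad [7].

### 2.2 Active Learning

Cesa-Bianchi, Gentile and Zaniboni [3] query with probability $\delta/(\delta+|p_t|)$. The idea of cancelling this probability against a weight in a potential inequality is theirs. Lu, Zhao and Hoi [9] apply the rule to passive-aggressive learning. Zhang et al. [10] develop a budgeted, asymmetric version of SOAL with a different mistake bound, and they write its query rule with the corrected margin clipped at zero, as we do.

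What we add is the combination of these devices into one exact identity for SOAL. No result of these papers is assumed.

## 3 The Mistake Bound of SOAL

### 3.1 Problem Formulation

Fix examples $(\mathbf x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ for $t=1,\dots,T$. In round $t$ the learner holds a vector $\boldsymbol\mu_t$, computes $p_t=\boldsymbol\mu_t^\top\mathbf x_t$ and predicts $\hat y_t=\operatorname{sign}(p_t)$, with any fixed convention at zero. It sets $Z_t=1$ if it requests the label and $Z_t=0$ otherwise. Expectations are over these decisions.

Write $a^+=\max\{a,0\}$, and let $\ell_t(\boldsymbol\mu)=(1-y_t\boldsymbol\mu^\top\mathbf x_t)^+$ be the hinge loss.

### 3.2 SOAL Algorithm

The algorithm has parameters $\eta,\gamma,\delta>0$ and starts from $\boldsymbol\mu_1=\mathbf 0$ and $\boldsymbol\Sigma_1=I$. In each round it computes

$$v_t=\mathbf x_t^\top\boldsymbol\Sigma_t\mathbf x_t,\qquad q_t=\frac{\eta\gamma v_t}{\gamma+v_t},\qquad \rho_t=|p_t|-\frac{q_t}{2}.$$

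The quantity called $c_t$ in [1] is $-q_t/2$.

#### 3.2.1 How to Update

The model changes only on the rounds in $\mathcal U=\{t\le T: Z_t=1,\ y_tp_t<1\}$. For $t\in\mathcal U$,

$$\boldsymbol\Sigma_{t+1}=\boldsymbol\Sigma_t-\frac{\boldsymbol\Sigma_t\mathbf x_t\mathbf x_t^\top\boldsymbol\Sigma_t}{\gamma+v_t},\qquad \boldsymbol\mu_{t+1}=\boldsymbol\mu_t+\eta y_t\boldsymbol\Sigma_{t+1}\mathbf x_t. \tag{1}$$

The first formula gives $\boldsymbol\Sigma_{t+1}\mathbf x_t=\frac{\gamma}{\gamma+v_t}\boldsymbol\Sigma_t\mathbf x_t$, and hence $\boldsymbol\Sigma_{t+1}(\boldsymbol\Sigma_t^{-1}+\mathbf x_t\mathbf x_t^\top/\gamma)=I$. Therefore

$$\boldsymbol\Sigma_{t+1}^{-1}=\boldsymbol\Sigma_t^{-1}+\frac{\mathbf x_t\mathbf x_t^\top}{\gamma},\qquad \eta\,\mathbf x_t^\top\boldsymbol\Sigma_{t+1}\mathbf x_t=q_t. \tag{2}$$

By induction, every $\boldsymbol\Sigma_t$ is positive definite.

#### 3.2.2 When to Query

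The label is requested with certainty if $\rho_t\le0$, and with probability $\delta/(\delta+\rho_t)$ otherwise. In one formula,

$$\Pr(Z_t=1\mid Z_1,\dots,Z_{t-1})=\frac{\delta}{\delta+\rho_t^+}. \tag{3}$$

### 3.3 Theoretical Analysis

As in [1], let $M_t=\mathbb I(\hat y_t\ne y_t)$ and $L_t=\mathbb I(\hat y_t=y_t,\ \ell_t(\boldsymbol\mu_t)>0)$. Thus $M_t+L_t=\mathbb I(y_tp_t<1)$.

**Theorem 1** (Hao et al. [1]). *For every sequence of examples, all $\eta,\gamma,\delta>0$ and every $\boldsymbol\mu\in\mathbb R^d$, SOAL satisfies*

$$
\begin{aligned}
\mathbb E\Big[\sum_{t=1}^TM_t\Big]\le{}&\mathbb E\Big[\sum_{t=1}^TZ_t\ell_t(\boldsymbol\mu)\Big]+\mathbb E\Big[\frac{D_{\boldsymbol\mu}+(1-\delta)^2\|\boldsymbol\mu\|^2}{\eta\delta}\operatorname{Tr}(\boldsymbol\Sigma_{T+1}^{-1})\Big]\\
&+\frac1\delta\mathbb E\Big[\sum_{\rho_t\le0}\frac{\eta\gamma v_t}{\gamma+v_t}\Big]+\frac2\delta\mathbb E\Big[\sum_{\rho_t>0}L_t\Big]-\mathbb E\Big[\sum_{t=1}^TL_t\Big],
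\end{aligned}\tag{4}
$$

*where $D_{\boldsymbol\mu}=\max_{t\le T}\|\boldsymbol\mu_t-\boldsymbol\mu\|^2$. The bound also holds with the ranges $\rho_t\le0$ and $\rho_t>0$ replaced by $\rho_t<0$ and $\rho_t\ge0$.*

The proof is given in the Appendix.

**Remark:** First, (4) differs from the printed statement in two places, and in both it agrees with what the argument in [1] establishes.

- The trace term is random but is printed without an expectation. The last step of the proof in [1] takes its expectation.
- The printed ranges are $\rho_t<0$ and $\rho_t>0$, although that proof treats the cases $\rho_t\le0$ and $\rho_t>0$. By the last sentence of Theorem 1, the printed ranges are valid whenever no round has both $\rho_t=0$ and $L_t=1$.

Section 4 shows that both corrections are necessary.

Second, our proof gives slightly more than (4). The three sums with a positive sign on the right may be restricted to $t\in\mathcal U$. Moreover, the trace, which equals $d+\gamma^{-1}\sum_{t\in\mathcal U}\|\mathbf x_t\|^2$, may be replaced by $1+\gamma^{-1}\sum_{t\in\mathcal U}\|\mathbf x_t\|^2$.

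## 4 Examples

The following examples delimit the statement and play no part in its proof. In each we take $\delta=1$ and move the last term of (4) to the left, which then reads $\mathbb E\sum_t(M_t+L_t)$. The sum of $L_t$ over $\rho_t>0$ vanishes in all three, so three terms remain on the right.

### 4.1 Rounds with $\rho_t=0$

Let $d=1$, $\gamma=15$, $\eta=2/15$ and $\boldsymbol\mu=1/4$, with examples $(1,+1)$ and $(4,+1)$.

Round 1 has $q_1=1/8$ and $\rho_1<0$, and it produces $\boldsymbol\mu_2=1/8$ and $\boldsymbol\Sigma_2=15/16$. Round 2 has $p_2=1/2$ and $q_2=1$, so $\rho_2=0$. The run is deterministic, with $\boldsymbol\Sigma_3^{-1}=32/15$ and $D_{\boldsymbol\mu}=1/16$.

The left side is $2$. With both ranges strict, the right side would be $\frac34+1+\frac18<2$.

### 4.2 The Expectation of the Trace Term

Let $d=1$, $\gamma=1$, $\eta=1/2$ and $\boldsymbol\mu=0$, with examples $(1,+1)$ and $(8,-1)$.

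Here $q_1=\boldsymbol\mu_2=1/4$, $D_{\boldsymbol\mu}=1/16$, $p_2=2$ and $q_2<1/2$. Hence $\rho_2>1$ and $\Pr(Z_2=1)<1/2$. On the event $Z_2=0$ we have $\boldsymbol\Sigma_3^{-1}=2$.

The left side is $2$. Without the expectation on the trace term, the right side on this event would be strictly less than $\frac32+\frac14+\frac14=2$.

### 4.3 The Diagonal Variant

For high-dimensional data, [1] also offers a variant that keeps only the diagonal of $\boldsymbol\Sigma_{t+1}$. The proof in [1] uses the full update (1), and the bound fails for this variant.

Let $d=2$, $\gamma=1$, $\eta=1/2$ and $\boldsymbol\mu=(1/6,1/6)$, with the single example $((3,3),+1)$. Then $q_1=9/19$ and $D_{\boldsymbol\mu}=1/18$, and the diagonal update gives $\boldsymbol\Sigma_2=\frac{10}{19}I$.

The left side is $1$, while the right side is $0+\frac{19}{45}+\frac9{19}<1$.

## 5 Conclusion

The SOAL mistake bound follows from one identity for the rounds on which the model changes. The probabilistic step is an equality, and the only estimates are elementary bounds on individual terms. The bound still depends on the learner's trajectory through $D_{\boldsymbol\mu}$. Identity (7) traces this quantity to the single term $(p_t-\delta\boldsymbol\mu^\top\mathbf x_t)^2$, which is a natural starting point for removing it.

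## APPENDIX: PROOF OF THEOREM 1

*Proof.* Put

$$\mathbf e_t=\boldsymbol\mu_t-\delta\boldsymbol\mu,\qquad \Phi_t=\frac{\mathbf e_t^\top\boldsymbol\Sigma_t^{-1}\mathbf e_t}{2\eta}\ge0,\qquad K=D_{\boldsymbol\mu}+(1-\delta)^2\|\boldsymbol\mu\|^2.$$

Since $\mathbf e_t=(\boldsymbol\mu_t-\boldsymbol\mu)+(1-\delta)\boldsymbol\mu$, we have

$$\|\mathbf e_t\|^2\le2K\qquad(t\le T). \tag{5}$$

Let $t\in\mathcal U$. Substituting $\mathbf e_{t+1}=\mathbf e_t+\eta y_t\boldsymbol\Sigma_{t+1}\mathbf x_t$ into $\Phi_{t+1}$ and expanding with (2) gives

$$\Phi_{t+1}=\Phi_t+\frac{(\mathbf x_t^\top\mathbf e_t)^2}{2\eta\gamma}+y_t\big(p_t-\delta\boldsymbol\mu^\top\mathbf x_t\big)+\frac{q_t}2. \tag{6}$$

Add $\delta+\rho_t^+-\Phi_{t+1}$ to both sides. Since $\rho_t^++q_t/2=\max\{|p_t|,q_t/2\}$, we obtain

$$
\delta+\rho_t^+=\underbrace{\delta\big(1-y_t\boldsymbol\mu^\top\mathbf x_t\big)}_{A_t}+\underbrace{\Phi_t-\Phi_{t+1}+\frac{(\mathbf x_t^\top\mathbf e_t)^2}{2\eta\gamma}}_{B_t}+\underbrace{y_tp_t+\max\Big\{|p_t|,\frac{q_t}2\Big\}}_{C_t}. \tag{7}
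$$

We sum (7) over $t\in\mathcal U$ and take expectations.

On the left, $\mathbb I(t\in\mathcal U)=Z_t(M_t+L_t)$, and $M_t$, $L_t$ and $\rho_t$ are determined by $Z_1,\dots,Z_{t-1}$. So (3) gives exactly

$$\mathbb E\Big[\sum_{t\in\mathcal U}(\delta+\rho_t^+)\Big]=\delta\,\mathbb E\Big[\sum_{t=1}^T(M_t+L_t)\Big].$$

On the right, the following bounds hold on every run.

- By the definition of the hinge loss, $A_t\le\delta\ell_t(\boldsymbol\mu)=\delta Z_t\ell_t(\boldsymbol\mu)$.
- The potential does not change outside $\mathcal U$, so its differences sum to $\Phi_1-\Phi_{T+1}\le\|\mathbf e_1\|^2/(2\eta)$. By Cauchy–Schwarz, (5) and (2),
$$\sum_{t\in\mathcal U}B_t\le\frac K\eta\Big(1+\sum_{t\in\mathcal U}\frac{\|\mathbf x_t\|^2}{\gamma}\Big)\le\frac K\eta\operatorname{Tr}(\boldsymbol\Sigma_{T+1}^{-1}).$$
- If $\rho_t\le0$, then $|p_t|\le q_t/2$, so $C_t\le q_t$. If $\rho_t\ge0$, then $C_t=2(y_tp_t)^+\le2L_t$, because $y_tp_t<1$ on $\mathcal U$ and $y_tp_t\le0$ on a mistake.

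The bounds on $A_t$ and $C_t$ are nonnegative, so their sums may be extended to the rounds outside $\mathcal U$. A round with $\rho_t=0$ may use either bound on $C_t$. Dividing by $\delta$ and subtracting $\mathbb E\sum_tL_t$ gives both forms of (4). ∎
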